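# Network Flow Models for Odd-Diameter Minimum Spanning Trees: A Stronger Relaxation and a Quartic Lower Bound on Model Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The diameter-constrained minimum spanning tree problem asks for a cheapest spanning tree in which no path has more than $D$ edges. For odd $D$, Gouveia and Magnanti proved that the linear programming relaxation of their enhanced model dominates that of their smaller hop-indexed model. The enhanced model has order $n^4$ variables on dense $n$-node graphs.

We strengthen this result in two ways, for odd $D\ge5$ and nonnegative costs. We give a model of size $O(Dn^4)$ that dominates the enhanced model and has integrality gap $O(\sqrt n)$. The enhanced model has gap $\Omega(n)$ for every fixed odd $D\ge7$. We also prove that, for fixed $D$, dominating the enhanced model requires $\Omega(n^4)$ inequalities in the worst case, and that a formulation with $O(n^{4-\delta})$ inequalities can fall below the enhanced bound by a factor $n^{\Omega(\delta)}$. The lower bound applies to every linear formulation whose constraints are independent of the costs on triangle-free graphs, including all the models just mentioned.

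**Keywords:** Spanning Trees, Diameter Constraints, Hop-Indexed Models, Integrality Gaps, Extended Formulations

## 1. Introduction

In the Diameter-constrained Minimum Spanning Tree Problem (DMST), the data are a graph $G=(V,E)$ with $n$ nodes, edge costs $c_e\ge0$, and an integer $D$. The goal is a least cost spanning tree with at most $D$ edges between any two nodes. In a communication network, this bound controls delay and reliability. We study odd bounds $D=2H+1\ge5$, for which every feasible tree has a central edge.

Gouveia and Magnanti (2001) introduced flow models that select this edge and the tree together. Their model HopDEMCF+ has size $O(Dn^3)$. Their enhanced model Enh-HopDMCF, abbreviated here to Enh, has size $O(n^4+Dn^3)$. Writing $v(P_L)$ for the value of the relaxation of a model $P$, their main dominance result is

$$v(\mathrm{Enh}_L)\ \ge\ v(\mathrm{HopDEMCF+}_L).$$

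They found odd diameters harder than even ones, and the enhanced model too large for many instances. Gouveia, Magnanti and Requejo (2004, 2006) and Gouveia, Simonetti and Uchoa (2011) subsequently developed other models for odd diameters. This leaves two questions. How much stronger can a model of the enhanced size be? Can a smaller model ever match the enhanced bound?

Related worst-case results mostly concern a fixed root. Kortsarz and Peleg (1999) study logarithmic approximations for constant diameter. For directed Steiner trees with $k$ terminals, Friggstad et al. (2014) obtain gap $O(H\log k)$ on $H$ layers with programs of size $n^{O(H)}$. Hajiaghayi and Yun (2026) obtain gap $O(j^3k^{1/j})$ with size $n^{j+O(1)}$, and prove size lower bounds whose exponents contain unspecified constants. Pokutta and Pelleriti (2026) prove a near-cubic lower bound for exact formulations of unconstrained spanning trees. None of these results separates cubic from quartic models of the DMST.

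We obtain the following answers, where OPT is the optimal tree cost.

1. A new model, Hub, has size $O(Dn^4)$. On every feasible instance,
$$v(\mathrm{Hub}_L)\ \ge\ \max\Big\{v(\mathrm{Enh}_L),\ \frac{\mathrm{OPT}}{12\lceil\sqrt n\,\rceil+1}\Big\}.$$
For every fixed odd $D\ge7$, its bound exceeds the enhanced bound by a factor $\Omega(\sqrt n)$ on some instances (Propositions 2.2, 3.1 and 3.2).

2. For fixed odd $D\ge5$, a linear formulation with cost-independent constraints needs $\Omega(n^4/\rho^{89})$ inequalities, on some triangle-free graph, to stay within a factor $\rho$ of the enhanced bound (Proposition 4.1). Thus Hub has the least possible order of size for such a formulation dominating Enh.

The development rests on three ideas.

First, we route commodities through intermediate hubs. This is the height reduction of Zelikovsky (1997) and Charikar et al. (1999). The use of several hub scales to avoid a logarithmic rounding loss is due to Hajiaghayi and Yun (2026).

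Second, we let more and more central edges share their hub variables at successive scales. All scales together then have the same order of size as one.

Third, we lift locally consistent distributions to a lower bound for arbitrary formulations. This approach follows Yannakakis (1991), Chan et al. (2016), Göös et al. (2016) and Kothari, Meka and Raghavendra (2017). Their general lifting theorems lose a constant factor in the exponent. We prove a version that preserves it, and construct instances in which the two ends of the central edge force the exponent four.

Section 2 reviews the enhanced model and examines its gap. Section 3 presents the hub model, and Section 4 the lower bound. Section 5 treats Steiner trees. Appendix 1 proves the lifting lemma.

## 2. The Enhanced Formulation

### 2.1 The model

We consider only feasible instances. Say that a node is *within $H$ of an edge* if it is at most $H$ edges from one of its endpoints. A tree has diameter at most $2H+1$ exactly when all its nodes are within $H$ of one of its edges.

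We will also use the following observation.

(★) If a subgraph contains an edge $e$ and has every node of $V$ within $H$ of $e$, then it contains a feasible tree. Take $e$ together with a breadth-first forest grown from its two endpoints.

Let $A$ contain both orientations of every edge. The enhanced model adds a supernode for each edge $e=\{p,q\}$, and an arc $(e,j)$ for each $j\notin e$ adjacent to $p$ or $q$. This arc costs $c_{ej}=\min\{c_{pj},c_{qj}\}$, where missing edges have infinite cost. Its *origin* is an endpoint attaining the minimum. Let $A_E$ consist of these arcs and $A$.

A *$k$-route from $e$* is a walk of at most $H$ arcs from the supernode $e$ to node $k$. If $k\in e$, it is the empty walk.

**Table I. The relaxation $\mathrm{Enh}_L$**

$$\text{minimize}\quad \sum_{e\in E}c_ex_e+\sum_{a\in A_E}c_ax_a$$

$$\text{subject to}\quad \sum_{e\in E}x_e=1,\qquad \sum_{a\in A_E}x_a=n-2,\qquad 0\le x\le1,$$

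and, for each commodity $k\in V$, the existence of nonnegative weights on the $k$-routes such that

- the routes from each $e$ have total weight $x_e$;
- the total flow on each arc $a$ is at most $x_a$.

Gouveia and Magnanti express the routes by hop-indexed flow variables. Table I follows from their model by path decomposition. The integer solutions are the feasible trees with a marked central edge whose neighbors are attached at their origins.

### 2.2 The situation when D = 5

The next result is the linear programming form of the known logarithmic approximation for this diameter (see Kortsarz and Peleg (1999)).

**Proposition 2.1.** If $D=5$, then $\mathrm{OPT}\le(1+\ln n)\,v(\mathrm{Enh}_L)$.

**Proof.** We use a standard fact (Hochbaum (1982)). For uncapacitated facility location with nonnegative costs and at most $n$ clients, the relaxation that bounds each assignment variable by its opening variable has gap at most $1+\ln n$.

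Take an optimal solution of $\mathrm{Enh}_L$. For each $e$ with $x_e>0$, consider opening costs $c_{ej}$, clients $k\notin e$, and assignment costs $c_{jk}$, with $c_{kk}=0$. Open $j$ to the extent $x_{ej}/x_e$. Assign $k$ to $j$ with the weight of its routes beginning with $(e,j)$, divided by $x_e$.

Add $c_e$ to the cost of this fractional solution, and average over $e$ with weights $x_e$. The average is at most $v(\mathrm{Enh}_L)$, since only commodity $k$ charges an arc $(j,k)$. Round the solution for the best $e$ and apply (★). ♦

For $D=4$, the same argument applies to their model HopDMCF, with central nodes in place of central edges. Each arc is charged at most twice, so that model has size $O(n^3)$ and gap at most $2(1+\ln n)$.

### 2.3 The situation when D ≥ 7

Our examples use one device to control the central edge. Let $P_1,P_2$ be disjoint nonempty node sets with all edges between them present. To *anchor* $P_i$, add a new path on $H$ nodes and join its first node to every node of $P_i$.

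If both sets are anchored, the far ends of the two paths are at distance $2H+1$. An edge having both far ends within $H$ must be the middle edge of a shortest path between them. It therefore joins $P_1$ to $P_2$. This applies to the central edge of every feasible tree, and to every edge with $x_e>0$ in Table I.

**Proposition 2.2.** For $H\ge3$ and $K\ge2$, there is an instance with $n=(H+1)K+2H+5$ nodes, $\mathrm{OPT}=1$ and $v(\mathrm{Enh}_L)\le1/K$.

**Proof.** Take paths $q,p_i,f_i,f_i'$ for $1\le i\le K$, and two further paths $q,u,v$ and $q,u',u'',v$. Add nodes $t_1,\dots,t_K$. Join $t_j$ to $v$ and to every $f_i'$ with $i\ne j$. Attach a pendant path of $H-3$ new nodes to each $t_j$. Anchor $\{p_1,\dots,p_K\}$ and $\{q\}$. The edge $\{u,v\}$ costs 1 and all other edges cost 0.

The central edge is some $e_i=\{p_i,q\}$, and $t_i$ must be within 3 of it. The only such path is $q,u,v,t_i$, so $\mathrm{OPT}\ge1$.

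A feasible tree $T_i$ of cost 1 consists of:

- all paths $q,p_j,f_j,f_j'$;
- the paths $q,u,v,t_i$ and $q,u',u''$;
- the edges $\{f_i',t_j\}$ for $j\ne i$;
- the pendant paths, and the anchor paths attached at $p_i$ and $q$.

Average the solutions representing $T_1,\dots,T_K$. For $i\ne1$, reroute commodity $v$ from $e_i$ through $u'$ and $u''$. Set $x_{uv}=1/K$ and $x_{u''v}=1-1/K$, which preserves the cardinality constraint.

Every commodity now uses $(u,v)$ under at most one central edge, so its flow there is at most $1/K$. The rerouted flow fits because $x_{e_iu'}=1/K$ and $x_{u'u''}=1$. The solution is feasible and costs $1/K$. ♦

This solution remains feasible if the design variables are also indexed by depth, as in layered graph models.

## 3. A Hub Formulation

### 3.1 The model

Let $b=\lceil\sqrt n\,\rceil$ and $L=\lfloor\log_2n\rfloor$. Form a layered network with nodes $v=(j,h)$, for $j\in V$ and $0\le h\le H$. For $(i,j)\in A$ and $h<H$, it has an arc from $(i,h)$ to $(j,h+1)$ of cost $c_{ij}$. We call the nodes $(k,h)$ the copies of $k$.

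For each *scale* $\ell=0,\dots,L$ and each node $p$, partition the arcs of $A$ leaving $p$ into at most $\lceil n/2^\ell\rceil$ *classes*, each with at most $2^\ell$ arcs. A class $C$ has scale $\ell(C)$ and root $p(C)=p$. Classes of different scales are regarded as distinct. Write $C_\ell(p,q)$ for the class of scale $\ell$ containing $(p,q)$.

We add the following nonnegative continuous variables.

- $w^k_{pq}$ indicates that $\{p,q\}$ is central and $k$ lies on the side of $p$.
- $y_{Cv}$ indicates that $v$ is a hub for class $C$.
- $z^k_{Cv}$ indicates that $k$ is assigned to this hub.
- $\varphi^p$ and $\psi^k$ are flows in the layered network, from $p$ to the hubs and from the hubs to $k$.

Let $X_{ij}$ denote $x_{ij}$ plus the sum of $x_{ej}$ over the arcs $(e,j)$ with origin $i$. The objective of Table I equals $\sum_e c_ex_e+\sum_{(i,j)\in A}c_{ij}X_{ij}$.

**Table II. The model Hub: Enh together with (1)–(6)**

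$$w^k_{pq}+w^k_{qp}=x_e\qquad\text{for all } e=\{p,q\},\ k \tag{1}$$

$$\sum_v z^k_{Cv}=\sum_{(p,q)\in C}w^k_{pq}\qquad\text{for all } C,\ k \tag{2}$$

$$z^k_{Cv}\le y_{Cv}\qquad\text{for all } C,\ v,\ k \tag{3}$$

$$\text{net inflow of }\varphi^p\text{ at }v=\sum_{C:\,p(C)=p}2^{\ell(C)}y_{Cv}\qquad\text{for all } p,\ v\ne(p,0) \tag{4}$$

$$\text{net outflow of }\psi^k\text{ at }v=\sum_{C}8^{-\ell(C)}z^k_{Cv}\qquad\text{for all } k,\ v\text{ not a copy of }k \tag{5}$$

$$\sum_{h<H}\Big(\sum_p\varphi^p_{ijh}+\sum_k\psi^k_{ijh}\Big)\le4b\,X_{ij}\qquad\text{for all }(i,j)\in A. \tag{6}$$

**Proposition 3.1.** Hub is a valid model of the DMST with $O(Dn^4)$ variables and constraints, and

$$v(\mathrm{Hub}_L)\ge v(\mathrm{Enh}_L)\ge v(\mathrm{HopDEMCF+}_L).$$

**Proof.** The first inequality holds because Hub contains Enh. The second is the theorem of Gouveia and Magnanti.

*Size.* There are at most $\sum_\ell 2n^2/2^\ell\le4n^2$ classes. Each contributes $O(Dn^2)$ variables and constraints. The other additions have size $O(Dn^3)$.

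*Validity.* We extend an arbitrary integer solution of Enh. Let its tree have central edge $\{p,q\}$, and define $w$ according to its interpretation.

At scale $\ell$, process each side of the tree from the leaves upward. Make $j$ a hub if $j\in\{p,q\}$, or if at least $4^\ell b$ nodes of its subtree, counting $j$, are still unassigned. Assign all unassigned nodes of that subtree to the new hub.

For a hub $j$ at depth $h$ on the side of $p$, put $C=C_\ell(p,q)$ and $v=(j,h)$. Set $y_{Cv}=1$, and set $z^k_{Cv}=1$ for each node $k$ assigned to $j$. Treat the side of $q$ symmetrically, and set all other $y$ and $z$ to zero. Constraints (1)–(3) hold. Route the flows required by (4) and (5) along the tree.

Consider a tree arc $(i,j)$. At scale $\ell$, the subtree of $j$ contains at most $n/(4^\ell b)$ hubs. Fewer than $4^\ell b$ of its nodes are assigned to a hub above $j$. The left side of (6) is therefore at most

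$$\sum_\ell\Big(2^\ell\frac{n}{4^\ell b}+8^{-\ell}4^\ell b\Big)\le\frac{2n}{b}+2b\le4b.$$

Since $X_{ij}=1$ and other arcs carry no flow, (6) holds. ♦

### 3.2 Quality of the bound

**Proposition 3.2.** For every odd $D\ge5$ and every feasible instance with nonnegative costs,

$$\mathrm{OPT}\le(12\lceil\sqrt n\,\rceil+1)\,v(\mathrm{Hub}_L).$$

**Proof.** Take a feasible solution of $\mathrm{Hub}_L$ with value $Z$. We build a random subgraph as follows.

(i) Choose and buy $e=\{p,q\}$ with probability $x_e$.

(ii) For each of the classes $C=C_\ell(p,q)$ and $C=C_\ell(q,p)$, $0\le\ell\le L$, and each $v$, draw an independent exponential variable $U_{Cv}$ of mean 1. If $U_{Cv}<3y_{Cv}/x_e$, buy a cheapest layered path from $(p(C),0)$ to $v$.

(iii) Call $(C,v)$ an *offer* to $k$ if $U_{Cv}<3z^k_{Cv}/x_e$. Each node $k$ with an offer accepts one of lowest scale, and buys a cheapest layered path from $v$ to a copy of $k$.

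(iv) Each node $k$ with no offer buys a cheapest $k$-route from $e$.

These paths exist by (4), (5) and Table I. By (3), step (ii) buys the path to every offered hub. Every node is thus within $H$ of $e$ in the resulting subgraph of $G$. By (★), it suffices to bound the expected cost.

Fix $e$. By (1) and (2), the variables $z^k_{Cv}$ of the two classes at any one scale sum to at least $x_e$. Node $k$ therefore has no offer at that scale with probability at most $\exp(-3)<1/16$. The scales are independent, so $k$ accepts $(C,v)$ with probability at most

$$16^{-\ell(C)}\cdot3z^k_{Cv}/x_e.$$

The path in step (ii) is bought with probability at most $3y_{Cv}/x_e$.

Now multiply by $x_e$ and sum over $e$. A class $C$ is used by at most $2^{\ell(C)}$ edges $e$. Let $d(p,v)$ and $d'(v,k)$ be the costs of the cheapest paths in (ii) and (iii). These two steps have expected cost at most

$$3\sum_{C,v}2^{\ell(C)}y_{Cv}\,d(p(C),v)+3\sum_{C,v,k}8^{-\ell(C)}z^k_{Cv}\,d'(v,k).$$

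By (4), (5) and path decomposition, this is at most three times the total cost of the flows $\varphi$ and $\psi$. By (6), it is at most $12b\sum c_{ij}X_{ij}$. Including step (i), the expected cost is at most $12bZ$.

Finally, for every choice of $e$, node $k$ reaches step (iv) with probability at most $16^{-(L+1)}\le1/n$. The cost of its cheapest route, averaged over $e$, is at most $Z$ by Table I. Step (iv) therefore adds at most $Z$ in total. ♦

On the instances of Proposition 2.2 with $D$ fixed, the hub bound is $\Omega(1/\sqrt n)$, while the enhanced bound is $O(1/n)$.

## 4. The Size Needed to Match the Enhanced Bound

We use the general notion of formulation found in Chan et al. (2016). Fix $G$ and $D$. A *linear formulation* consists of:

- a polyhedron in any dimension, defined by $r$ inequalities and any number of equations;
- a point of the polyhedron for each feasible tree $T$;
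- for each cost vector $c\ge0$, an affine objective whose value at the point for $T$ is $c(T)$.

The polyhedron and the points do not depend on $c$. The *bound* of the formulation is the infimum of the objective over the polyhedron.

In a triangle-free graph, no node is adjacent to both ends of an edge. Choosing the cheaper endpoint then involves no comparison of costs. The relaxations of HopDEMCF+, Enh and Hub are consequently linear formulations on such graphs.

**Proposition 4.1.** There is an absolute constant $\gamma>0$ with the following property. Let $D\ge5$ be odd, let $\rho\ge1$, and suppose that

$$r_0=\gamma\,\frac{(n/D)^4}{\rho^{89}}\ge1.$$

Then there is a triangle-free $n$-node graph on which every linear formulation with at most $r_0$ inequalities has bound less than $1/\rho$ for some 0–1 cost vector satisfying $v(\mathrm{Enh}_L)=\mathrm{OPT}=1$.

Taking $\rho=1$ shows that the size in Proposition 3.1 is optimal up to a constant factor for fixed $D$. Taking $\rho$ of order $n^{\delta/89}$ gives a polynomial separation from every formulation with $O(n^{4-\delta})$ inequalities, for $0<\delta\le4$. This covers HopDEMCF+, and also $n$-commodity flow models on layered graphs with $O(D|E|)$ arcs.

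### 4.1 The instances

Fix integers $K\ge8$ and $m\ge1$. A *pattern* $\omega$ has coordinates

$$s_1,s_2\in\mathbb Z_K,\qquad \xi\in\mathbb Z_2,\qquad \sigma_t\in\mathbb Z_3\quad\text{for } t=(t_1,t_2)\in\mathbb Z_K^2.$$

With brackets denoting indicators, define

$$f(\omega)=[\xi=1]+\sum_t\Big([\sigma_t=1,\,s_1=t_1]+[\sigma_t=2,\,s_2=t_2]+[\sigma_t=0,\,\xi=0]\Big).$$

Note that $f\le K^2+1$.

To a coordinate with values in $\mathbb Z_q$, associate a *block* $\{1,\dots,m\}\times\mathbb Z_q$. A *table* $\tau:\{1,\dots,m\}\to\mathbb Z_q$ gives the block element $(\pi,u)$ the *label* $\tau(\pi)+u$. Call the blocks of $s_1,s_2,\xi,\sigma_t$ respectively $P_1,P_2,S,W_t$. The elements of the blocks $W_t$ are *clients*.

*The graph.* All block elements are nodes. We add the following nodes and edges.

- Join all of $P_1$ to all of $P_2\cup S$, and anchor $P_1$ and $P_2$.
- Give each $p\in P_1\cup P_2$ a new neighbor $p'$, its relay.
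- Join every client to every relay and to all of $S$.
- Attach a pendant path of $H-2$ new nodes to each client.
- Add a node $o$ adjacent to all of $P_2\cup S$.

There are at most $4HK^2m$ nodes. We can reach any larger number by adding leaves at $o$. The graph is triangle-free: each node of $P_1\cup P_2$ has pairwise nonadjacent neighbors, and deleting $P_1\cup P_2$ leaves a bipartite graph.

*The costs.* Let $\alpha$ specify tables for $P_1,P_2,S$ and one *active* client in each $W_t$. The vector $c^\alpha$ is zero except on the following edges, which cost 1:

- edges from $P_1$ to nodes of $S$ with label 1;
- edges from nodes of $S$ with label 0 to active clients;
- the edge from $p'$ to the active client of $W_t$, when $p\in P_i$ has label $t_i$.

*The trees.* Let $\beta$ specify nodes $p_1\in P_1$, $p_2\in P_2$, $j\in S$, and a table for each $W_t$. The tree $T^\beta$ has central edge $\{p_1,p_2\}$ and the following attachments.

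- Attach $j$, the other nodes of $P_2$, and the anchor path of $P_1$ to $p_1$.
- Attach $o$, the other nodes of $P_1$, and the anchor path of $P_2$ to $p_2$.
- Attach every relay $p'$ to $p$. Attach $S\setminus\{j\}$ and the extra leaves to $o$.
- Attach each client, with its pendant path, to $j$, $p_1'$ or $p_2'$ according as its label is 0, 1 or 2.

Every node is within $H$ of the central edge, so $T^\beta$ is feasible.

For each block, one of $\alpha,\beta$ supplies a table and the other selects an element. Let $g(\alpha,\beta)$ be the pattern of labels of the selected elements. Comparing the two lists gives

$$c^\alpha(T^\beta)=f(g(\alpha,\beta)). \tag{7}$$

**Lemma 4.2.** For every $c^\alpha$, we have $v(\mathrm{Enh}_L)=\mathrm{OPT}=1$.

**Proof.** In a tree of the form above, choose $j$ with label 1 and reattach all clients to it. The result is feasible and costs 1.

Now take a solution of $\mathrm{Enh}_L$. If $x_e>0$, then $e=\{p_1,p_2\}$ with $p_i\in P_i$. Let $t$ be the pair of labels of $p_1,p_2$. Let $k$ be the active client of $W_t$, and let $k^*$ be the end of its pendant path ($k^*=k$ if $H=2$).

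Every $k^*$-route from $e$ begins with arcs $(e,j),(j,k)$ for some $j\in S\cup\{p_1',p_2'\}$. In each case $c_{ej}+c_{jk}=1$. Charge these two arcs with the weight of the route. The total cost charged is $\sum_ex_e=1$.

Each arc is charged by only one commodity, determined by $e$ for $(e,j)$ and by $k$ for $(j,k)$. The weight charged to an arc is therefore at most its design variable. The objective is at least 1. ♦

### 4.2 Locally consistent distributions

Although $f\ge1$ everywhere, it can appear small when we inspect only three coordinates at a time.

**Lemma 4.3.** There are probability distributions on all sets of at most three coordinates, consistent under taking marginals, for which the expectations of the terms of $f$ sum to $4/K$.

**Proof.** Define a distribution $\mu$ on all coordinates except $\xi$. Choose $s=(s_1,s_2)$ uniformly. Given $s$, choose the $\sigma_t$ independently as follows:

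- $\sigma_t=0$ if $t=s$;
- $\sigma_t=2$ if $t_1=s_1$ and $t_2\ne s_2$;
- $\sigma_t=1$ if $t_2=s_2$ and $t_1\ne s_1$;
- $\sigma_t$ is uniform on $\{1,2\}$ otherwise.

Next define distributions $\nu$ on single coordinates and on pairs, again excluding $\xi$. Each $s_i$ is uniform, and each $\sigma_t$ is uniform on $\{1,2\}$. The pairs $(s_1,s_2)$ and $(\sigma_t,\sigma_{t'})$ have product distributions. A pair $(s_i,\sigma_t)$ has the following distribution.

| | $\sigma_t=i$ | $\sigma_t=3-i$ |
|---|---|---|
| $s_i=t_i$ | $0$ | $1/K$ |
| each other value of $s_i$ | $\dfrac1{2(K-1)}$ | $\dfrac{K-2}{2K(K-1)}$ |

The row and column sums show that $\nu$ is consistent.

We claim that $\mu\ge(1-4/K)\nu$ on every pair, and hence on every single coordinate. For $(s_1,s_2)$, the two distributions agree. For $(\sigma_t,\sigma_{t'})$, with probability at least $(1-2/K)^2$ the point $s$ differs from both $t$ and $t'$ in both positions. The pair is then uniform on $\{1,2\}^2$. For $(s_i,\sigma_t)$, the distribution $\mu$ gives $(1-1/K)/K$ to the upper right entry. It gives each lower entry at least

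$$\frac{1-1/K}{2K}=\frac{(1-1/K)^2}{2(K-1)}.$$

This proves the claim.

On a set of coordinates not containing $\xi$, use the marginal of $\mu$. On a set $U\cup\{\xi\}$ with $|U|\le2$, use the measure $(1-4/K)\nu_U$ where $\xi=0$, and $\mu_U-(1-4/K)\nu_U$ where $\xi=1$. These distributions are nonnegative and consistent. The event $\xi=1$ has probability $4/K$, and every other event in $f$ has probability zero. ♦

### 4.3 From local distributions to arbitrary formulations

The patterns form a finite abelian group. For a character $\chi$ depending on at most three coordinates, let $\mathcal L(\chi)$ be its expectation under Lemma 4.3. Set $\mathcal L(\chi)=0$ for all other characters, and extend $\mathcal L$ linearly.

Then $|\mathcal L(\chi)|\le1$, and $\mathcal L$ is real on real functions. On a function of at most three coordinates, it equals the local expectation. In particular, $\mathcal L(1)=1$ and $\mathcal L(f)=4/K$. The number of characters depending on at most three coordinates is at most

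$$\Lambda=(2K^2+2K)^3.$$

Choose $\alpha$ and $\beta$ independently and uniformly. The shifts $u$ make $g(\alpha,\beta)$ uniform. For a set $X$ of values of $\alpha$ and a set $Y$ of values of $\beta$, define

$$h_{X,Y}(\omega)=\Pr\big(\alpha\in X,\ \beta\in Y\ \big|\ g(\alpha,\beta)=\omega\big).$$

**Lemma 4.4.** There is an absolute constant $C_0$ such that, for all $X,Y$ and $0<\varepsilon\le1$,

$$\mathcal L(h_{X,Y})\ge-\Lambda\Big(\varepsilon\Pr(X)\Pr(Y)+\frac{C_0}{(\varepsilon^2m)^4}\Big).$$

Appendix 1 gives the proof.

**Proof of Proposition 4.1.** Set $K=\lceil8\rho\rceil$ and $m=\lfloor n/(4HK^2)\rfloor$. If $\gamma$ is small enough, $r_0\ge1$ implies $m\ge1$, and so $m\ge n/(8HK^2)$. Use the graph of Section 4.1, padded to $n$ nodes.

Suppose that a formulation with $r\le r_0$ inequalities has bound at least $1/\rho\ge8/K$ for every $c^\alpha$. By linear programming duality and (7),

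$$f(g(\alpha,\beta))-\frac8K=\sum_{i=0}^r a_i(\alpha)\,b_i(\beta),\qquad a_i,b_i\ge0. \tag{8}$$

Here $b_0=1$, and $b_i(\beta)$ for $i\ge1$ is the slack of inequality $i$ at the point for $T^\beta$.

Put $B=K^2+1$. Every product in (8) is at most $B$. After discarding zero terms and rescaling, we may assume $b_i\le1$ and $a_i\le B$. Then

$$a_i(\alpha)b_i(\beta)=B\int_0^1\!\!\int_0^1[a_i(\alpha)>B\eta]\,[b_i(\beta)>\eta']\,d\eta\,d\eta'.$$

Take the conditional expectation of (8) given $g=\omega$, apply $\mathcal L$, and use Lemma 4.4 under the integrals. Since $\sum_i\mathbb E[a_ib_i]\le B$, we obtain

$$-\frac4K\ge-\Lambda B\Big(\varepsilon+\frac{(r+1)C_0}{(\varepsilon^2m)^4}\Big).$$

Choose $\varepsilon=2/(K\Lambda B)=\Theta(K^{-9})$. It follows that

$$r+1\ge\frac{\varepsilon^9m^4}{C_0}\ge\gamma_1\frac{(n/D)^4}{\rho^{89}}$$

for an absolute constant $\gamma_1>0$. Since $r+1\le2r_0$, this is impossible when $\gamma<\gamma_1/2$. Some $c^\alpha$ therefore has bound less than $1/\rho$, and Lemma 4.2 completes the proof. ♦

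## 5. Steiner Trees

Suppose that only a set $R$ of at least two nodes is required. Start from the Steiner version of Enh, let $k$ range over $R$ in Table II, and take $b=\lceil\sqrt{|R|}\,\rceil$.

In the proof of Proposition 3.1, count only required nodes when selecting hubs. The proof of Proposition 3.2 does not use the cardinality constraint, and (★) holds with $R$ in place of $V$. The resulting model dominates the enhanced Steiner model, has size $O(Dn^4)$, and has gap at most $12\lceil\sqrt{|R|}\,\rceil+1$. Propositions 2.2 and 4.1 apply by taking $R=V$.

## 6. Conclusions

For fixed odd $D\ge5$, order $n^4$ inequalities are sufficient, and in the worst case necessary, to dominate the enhanced model in the sense of Section 4. For fixed odd $D\ge7$, the hub model reduces the gap from $\Omega(n)$ to $O(\sqrt n)$ at this size.

The results also give a precise form to the observation that odd diameters are harder to model. A logarithmic gap is available with $O(n^3)$ inequalities when $D=4$, and with $O(n^4)$ when $D=5$. In the latter case, even a gap of $n^{o(1)}$ requires $n^{4-o(1)}$ inequalities.

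These are worst-case results, and we have not tested the hub model computationally. We have not optimized the exponent 89. We also do not know whether size $O(n^4)$ permits a gap below order $\sqrt n$ for fixed odd $D\ge7$.

## References

Chan, S. O., Lee, J. R., Raghavendra, P., and Steurer, D. (2016), "Approximate Constraint Satisfaction Requires Large LP Relaxations," Journal of the ACM, Vol. 63.

Charikar, M., Chekuri, C., Cheung, T., Dai, Z., Goel, A., Guha, S., and Li, M. (1999), "Approximation Algorithms for Directed Steiner Problems," Journal of Algorithms, Vol. 33, pp. 73–91.

Friggstad, Z., Könemann, J., Kun-Ko, Y., Louis, A., Shadravan, M., and Tulsiani, M. (2014), "Linear Programming Hierarchies Suffice for Directed Steiner Tree," Proceedings of IPCO.

Göös, M., Lovett, S., Meka, R., Watson, T., and Zuckerman, D. (2016), "Rectangles Are Nonnegative Juntas," SIAM Journal on Computing, Vol. 45.

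Göös, M., Pitassi, T., and Watson, T. (2017), "Query-to-Communication Lifting for BPP," Proceedings of FOCS.

Gouveia, L., and Magnanti, T. L. (2001), "Network Flow Models for Designing Diameter-Constrained Minimum Spanning and Steiner Trees," Working Paper OR 359-01, Operations Research Center, MIT.

Gouveia, L., Magnanti, T. L., and Requejo, C. (2004), "A 2-Path Approach for Odd-Diameter-Constrained Minimum Spanning and Steiner Trees," Networks, Vol. 44.

Gouveia, L., Magnanti, T. L., and Requejo, C. (2006), "An Intersecting Tree Model for Odd-Diameter-Constrained Minimum Spanning and Steiner Trees," Annals of Operations Research, Vol. 146.

Gouveia, L., Simonetti, L., and Uchoa, E. (2011), "Modeling Hop-Constrained and Diameter-Constrained Minimum Spanning Tree Problems as Steiner Tree Problems over Layered Graphs," Mathematical Programming, Vol. 128.

Hajiaghayi, M., and Yun, C. (2026), "Tight Approximation Bounds for Group Steiner Tree and Directed Steiner Tree," arXiv:2612.22610.

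Hochbaum, D. S. (1982), "Heuristics for the Fixed Cost Median Problem," Mathematical Programming, Vol. 22, pp. 148–162.

Kortsarz, G., and Peleg, D. (1999), "Approximating the Weight of Shallow Steiner Trees," Discrete Applied Mathematics, Vol. 93, pp. 265–285.

Kothari, P. K., Meka, R., and Raghavendra, P. (2017), "Approximating Rectangles by Juntas and Weakly-Exponential Lower Bounds for LP Relaxations of CSPs," Proceedings of STOC; arXiv:1610.02704.

Pokutta and Pelleriti (2026), "A Near-Cubic Lower Bound on the Extension Complexity of the Spanning Tree Polytope," arXiv:2612.14834.

Yannakakis, M. (1991), "Expressing Combinatorial Optimization Problems by Linear Programs," Journal of Computer and System Sciences, Vol. 43, pp. 441–466.

Zelikovsky, A. (1997), "A Series of Approximation Algorithms for the Acyclic Directed Steiner Tree Problem," Algorithmica, Vol. 18, pp. 99–110.

## Appendix 1 – Proof of Lemma 4.4

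If $(\pi_i,u_i)$ is the selected element in the block of coordinate $i$, call $\pi_i$ its *pointer*. Each pointer belongs to one of $\alpha,\beta$, and the corresponding table belongs to the other.

We use the density-restoring partition of Göös, Pitassi and Watson (2017). A preliminary division into levels avoids logarithmic losses.

*Levels.* The *density* of a vector of pointers of $\alpha$ is the conditional probability that $\alpha\in X$ given that vector. For $d\ge1$, let $X_d$ consist of the elements of $X$ whose pointer vector has density in $(2^{-d},2^{1-d}]$. Define $Y_{d'}$ similarly. Fix $d,d'$ and put

$$\theta=\frac{\varepsilon^2}{2(d+d')}.$$

*Pieces.* Start with $X^\circ=X_d$. While $X^\circ$ is nonempty, choose an inclusion-maximal set $I$ of pointers of $\alpha$ for which some assignment of values has conditional probability at least $\theta^{|I|}$ in $X^\circ$. The empty set always qualifies. Remove the elements with that assignment as one *piece*, and call $I$ its fixed set.

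This partition has two properties.

(a) Within a piece, any value of a pointer outside $I$ has conditional probability at most $\theta$. This follows from the maximality of $I$.

(b) For each integer $a\ge0$, the pieces with $|I|\ge a$ have total probability at most $2^{1-d}(\theta m)^{-a}$.

If $\theta m\le1$, property (b) follows from $\Pr(X_d)\le2^{1-d}$. Otherwise, consider the step that removes the first such piece. Its probability is at least $\theta^{|I|}\Pr(X^\circ)$ and at most $2^{1-d}m^{-|I|}$. Hence $\Pr(X^\circ)\le2^{1-d}(\theta m)^{-a}$, and $X^\circ$ contains all the pieces in question.

Partition $Y_{d'}$ in the same way. Let $X',Y'$ be pieces with fixed sets $I,J$, viewed as sets of coordinates.

*Characters involving an unfixed coordinate.* We claim that if a character $\chi$ depends on some coordinate $i\notin I\cup J$, then

$$\big|\,\mathbb E[\chi(g(\alpha,\beta))\mid\alpha\in X',\ \beta\in Y']\,\big|\le\varepsilon. \tag{9}$$

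By symmetry, suppose that $\pi_i$ belongs to $\beta$. Define

$$\Phi(\alpha)=\mathbb E_\beta[\chi(g(\alpha,\beta))\mid\beta\in Y'].$$

Fix everything in $\alpha$ except the table $\tau_i$. If $\chi_i$ is the nontrivial factor of $\chi$ at coordinate $i$, then

$$\Phi=\sum_{\pi=1}^m w_\pi\,\chi_i(\tau_i(\pi)),\qquad |w_\pi|\le\Pr(\pi_i=\pi\mid Y').$$

The coefficients $w_\pi$ do not depend on $\tau_i$, and (a) gives $\sum_\pi|w_\pi|^2\le\theta$. For a uniform table, the variables $\chi_i(\tau_i(\pi))$ are independent, with mean zero and modulus one. Hoeffding's lemma therefore gives, for $\lambda>0$ and any complex $\zeta$ with $|\zeta|=1$,

$$\mathbb E\big[\exp(\lambda\,\mathrm{Re}\,\zeta\Phi)\ \big|\ \text{pointers of }\alpha\big]\le\exp(\lambda^2\theta/2).$$

Pieces are cut according to pointers alone. Thus, given any pointer vector occurring in $X'$, the event $\alpha\in X'$ has probability greater than $2^{-d}$. Conditioning on this event and applying Jensen's inequality yields

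$$\mathbb E[\mathrm{Re}\,\zeta\Phi\mid\alpha\in X']\le\frac d\lambda+\frac{\lambda\theta}2.$$

For $\lambda=\sqrt{2d/\theta}$, the right side is $\sqrt{2d\theta}\le\varepsilon$. Since $\zeta$ is arbitrary, (9) follows.

*Pairs with at most three fixed coordinates.* Since $g$ is uniform, the Fourier coefficient of $\chi$ in $h_{X',Y'}$ is

$$\Pr(X')\Pr(Y')\ \mathbb E\big[\overline{\chi(g)}\mid X',Y'\big].$$

The terms of the Fourier expansion that depend only on $I\cup J$ sum to the average of $h_{X',Y'}$ over all other coordinates. This is a nonnegative function of $|I|+|J|$ coordinates. If $|I|+|J|\le3$, its value under $\mathcal L$ is nonnegative. Applying (9) to the remaining terms gives

$$\mathcal L(h_{X',Y'})\ge-\Lambda\varepsilon\Pr(X')\Pr(Y').$$

*Pairs with at least four fixed coordinates.* For any pair of pieces, the same coefficient formula gives

$$\mathcal L(h_{X',Y'})\ge-\Lambda\Pr(X')\Pr(Y').$$

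If $|I|+|J|\ge4$, then $|I|\ge a$ and $|J|\ge4-a$ for some $a\in\{0,\dots,4\}$. By (b), these pairs have total probability at most $5\cdot2^{2-d-d'}(\theta m)^{-4}$.

*Summation.* The function $h_{X,Y}$ is the sum of the functions $h_{X',Y'}$ over all $d,d'$ and all corresponding pairs of pieces. Adding the two estimates proves the lemma with

$$C_0=80\sum_{d,d'\ge1}2^{2-d-d'}(d+d')^4<\infty.\qquad ♦$$
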